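# A Short Proof of the Strong Cut for Bilevel Knapsack with Interdiction Constraints

Claude

*Autonomous unpublished manuscript*

We revisit the exact algorithm of Caprara, Carvalho, Lodi, and Woeginger for the bilevel knapsack problem with interdiction constraints and positive integer data. Its central result is the validity of the so-called strong cut, originally derived from Dantzig's theorem and repeated use of linear programming duality. We give a proof that needs neither: it moves one variable slightly up and down and reads off a packing for the follower. The resulting inequality justifies the cut, the stopping rule, and the preprocessing at once. It also shows that, for a leader's strategy that improves on the incumbent, every optimal choice of the continuous variables satisfies the cut, even with its weight coefficient lowered by one.

*Keywords*: knapsack problem; bilevel programming; interdiction; valid inequalities

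## 1. Introduction

Bilevel programs model decisions taken in sequence by two players, a leader and a follower. In an interdiction problem, the leader spends a budget on removing resources so that the follower's optimum becomes as poor as possible.

This paper concerns the knapsack version, introduced by DeNegre (2011) and denoted DNeg. The leader deletes some items, and the follower solves a 0–1 knapsack problem on the rest. Caprara et al. (2016) solve DNeg with an algorithm called CCLW, which generates leader's strategies from a sequence of *mixed-integer linear programs* (MIPs). Their main structural result, Theorem 6, states that an inequality called the *strong cut* is valid for these MIPs. Their experiments identify this cut as the decisive ingredient of the method.

**The literature around DNeg.** The problem is $\Sigma_2^p$-complete (Caprara et al. 2014). Faster exact methods have since been given by Fischetti et al. (2019), Della Croce and Scatamacchia (2020), and Weninger and Fukasawa (2023). They rest on other bounds, and we know of no later proof of the strong cut.

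The tools used below are classical. The function $h$ of §4.1 is the Lagrangian dual function of the knapsack problem (Martello and Toth 1990, Chapter 2). Weninger (2026) uses it to approximate DNeg, and obtains from rounding an additive bound similar to the one behind the stopping rule of CCLW. The greedy value $G(x)$ of §2 underlies the lower bounds of Della Croce and Scatamacchia (2020). The idea of walking through the solutions that are tied at an optimal multiplier until a budget is crossed appears in Ravi and Goemans (1996). Cong and Tian (2026, Lemma 3.1) perturb an optimal multiplier in a different interdiction problem. Our contribution is to apply this type of argument directly to the MIPs of CCLW.

**Results and organization of the paper.** Section 2 fixes the model and its assumptions, which are those of Caprara et al. (2016). Section 3 explains what validity means and reviews the known proof. Section 4 proves the validity of the strong cut (Theorem 1) and the correctness of CCLW with all its cuts, its stopping rule, and its preprocessing (Theorem 2). These proofs invoke no earlier result. Section 5 gives two examples on the coefficient of the cut, and §6 concludes.

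## 2. Definitions and Preliminaries

Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i$, a leader's cost $v_i$, and a follower's weight $w_i$. The leader has budget $C_u$ and the follower has capacity $C_l$. All data are positive integers, with $v_i<C_u<\sum_{j}v_j$ and $w_i<C_l<\sum_j w_j$ for all $i$. The items are numbered so that
$$p_1/w_1\ge p_2/w_2\ge\dots\ge p_n/w_n .$$
We write $[m]=\{1,\dots,m\}$, $p(S)=\sum_{i\in S}p_i$, $w(S)=\sum_{i\in S}w_i$, and $r^+=\max\{r,0\}$.

A *strategy* is a vector $x\in\{0,1\}^n$ with $\sum_i v_ix_i\le C_u$. It leaves the items $A=A(x)=\{i: x_i=0\}$ available, and we put $A_m=A\cap[m]$ for $0\le m\le n$. The follower's optimal profit and greedy profit are
$$K(x)=\max\{p(S): S\subseteq A,\ w(S)\le C_l\},\qquad G(x)=\max\{p(A_m): w(A_m)\le C_l\}.$$
Clearly $G(x)\le K(x)$. Problem DNeg asks for a strategy attaining $OPT=\min_x K(x)$.

Algorithm CCLW starts from the following program:
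$$(\mathrm{MIP}^1)\qquad \min\ f(z,u)=z_0C_l+\sum_{i=1}^n u_i \tag{1a}$$
$$\text{subject to}\quad x\text{ is a strategy},\quad z\in[0,\infty)^{n+1},\quad u\in[0,\infty)^n, \tag{1b}$$
$$u_i\ge z_i-p_ix_i\quad\text{and}\quad w_iz_0+z_i\ge p_i,\qquad\text{for }1\le i\le n. \tag{1c}$$

**Definition 1.** A *completion* of a strategy $x$ is a pair $(z,u)$ such that $(x,z,u)$ satisfies (1b)–(1c). Its *cost* is $f(z,u)$. It is *optimal* if no completion of $x$ costs less.

The algorithm also uses two constants. Let $W$ be an upper bound on the interdicted weight $\sum_i w_ix_i$ over all strategies, and let
$$J=\{j\in N:\ w([j])>C_l\ \text{ and }\ w([j-1])<C_l+W\}.$$
This set is nonempty, because $W\ge1$ and hence $J$ contains the first $j$ with $w([j])>C_l$. Throughout, $p_{\max}$ and $w_{\max}$ are any numbers such that
$$p_j\le p_{\max}\quad\text{and}\quad w_j\le w_{\max},\qquad\text{for all }j\in J. \tag{2}$$
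The maxima over all items satisfy (2). So do the preprocessed values of Caprara et al. (2016, §4.6): for their choice of $W$, the set $J$ is their index range $c,\dots,t$, with $t=n$ if $w(N)<C_l+W$.

## 3. On the Known Proof

Let $BEST$ be the value of the best strategy found so far. The strong cut is the inequality
$$z_0C_l+\sum_{i=1}^n u_i-z_0w_{\max}\le BEST-1. \tag{3}$$
Its purpose is to discard strategies, so it is not satisfied by all feasible points of $\mathrm{MIP}^1$. Validity means that a strategy that may still improve on $BEST$ remains feasible *and keeps its optimal cost*. The second requirement matters because the stopping rule of CCLW inspects that cost. The original proof treats all strategies whose rounded-down continuous reaction has profit at most $BEST-1$, that is, all $x$ with $G(x)\le BEST-1$. We cover the same strategies.

That proof has four steps.

1. Strong duality and the linearization of McCormick (1976) relate $\mathrm{MIP}^1$ to the follower's continuous knapsack.
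2. The theorem of Dantzig (1957) bounds the loss from rounding by the profit of the critical item.
3. A second use of duality selects a dual optimum in which $z_0w_{\max}$ dominates this profit.
4. The cut is appended to the dual, which is dualized again. This creates an item of negative profit and weight, and it is argued that this item is never packed.

The stopping rule and the preprocessing are then justified separately.

The last step can be avoided, because inequality (16) of Caprara et al. (2016) already exhibits one dual optimum that satisfies the cut. The shortened proof still relies on the first three steps. The proof below needs none of the four: it goes from an optimal completion straight to an integer packing.

## 4. The Strong Cut: A Direct Proof

In §§4.1 and 4.2 we fix a strategy $x$ and its set $A$ of available items.

### 4.1. Reduction to One Variable

For $\mu\ge0$, define
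$$h(\mu)=\mu C_l+\sum_{i\in A}(p_i-\mu w_i)^+ .$$

**Lemma 1.** *The strategy $x$ has an optimal completion. For each optimal completion $(z,u)$, the value $z_0$ minimizes $h$ over $[0,\infty)$, and $f(z,u)=h(z_0)$.*

*Proof.* Fix $z_0=\mu$. The constraints force $u_i\ge z_i\ge(p_i-\mu w_i)^+$ for $i\in A$, and $u_i\ge0$ for $i\notin A$. All these bounds are attained by $z_i=(p_i-\mu w_i)^+\le p_i$ and $u_i=(1-x_i)z_i$. Hence the least cost of a completion with $z_0=\mu$ is $h(\mu)$. Finally, $h$ has a minimizer, since it is continuous and $h(\mu)\ge\mu C_l$. □

### 4.2. From a Minimizer to a Packing

The slope of $h$ is a residual capacity of the follower. At a minimizer it changes sign, and this singles out a packing.

**Lemma 2.** *If $\lambda$ minimizes $h$ over $[0,\infty)$, then*
$$h(\lambda)\le G(x)+\min\{\lambda(w_{\max}-1),\ p_{\max}\}. \tag{4}$$

*Proof.* Put $s_m=C_l-w(A_m)$. By the numbering of the items, there are indices $a\le b$ such that $[a]=\{i\in N: p_i>\lambda w_i\}$ and $[b]=\{i\in N: p_i\ge\lambda w_i\}$. Items $a+1,\dots,b$ have $p_i-\lambda w_i=0$, so
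$$h(\lambda)=p(A_m)+\lambda s_m,\qquad\text{for }a\le m\le b. \tag{5}$$
For small $\varepsilon>0$, we have $h(\lambda+\varepsilon)=h(\lambda)+\varepsilon s_a$ and, if $\lambda>0$, also $h(\lambda-\varepsilon)=h(\lambda)-\varepsilon s_b$. Since $\lambda$ is a minimizer,
$$s_a\ge0\qquad\text{and}\qquad\lambda s_b\le0. \tag{6}$$

Let $m$ be the largest index in $\{a,\dots,b\}$ with $s_m\ge0$. Then $p(A_m)\le G(x)$, so by (5) it remains to bound $\lambda s_m$. If $\lambda s_m=0$, we are done.

Otherwise $m<b$ by (6), and item $j=m+1$ satisfies $p_j=\lambda w_j$ and $s_j<0<s_m$. It belongs to $J$, because
$$w([j])\ge w(A_j)>C_l\qquad\text{and}\qquad w([j-1])\le w(A_m)+W<C_l+W.$$
Moreover, $s_m\le s_j+w_j\le w_j-1$ by integrality. Now (2) gives $\lambda s_m\le\lambda(w_{\max}-1)$ and $\lambda s_m\le\lambda w_j=p_j\le p_{\max}$. □

### 4.3. Validity of the Cut

**Theorem 1.** *Let $BEST$ be an integer and let $x$ be a strategy with $G(x)\le BEST-1$; this includes every strategy with $K(x)<BEST$. Then every optimal completion $(z,u)$ of $x$ satisfies*
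$$z_0C_l+\sum_{i=1}^n u_i-z_0(w_{\max}-1)\le BEST-1, \tag{7}$$
*and therefore the strong cut (3). Its cost is less than $BEST+p_{\max}$.*

*Proof.* By Lemma 1, we may apply Lemma 2 with $\lambda=z_0$ and $h(\lambda)=f(z,u)$. The first term of the minimum in (4) gives (7), which implies (3) because $z_0\ge0$. The second term gives the bound on the cost. □

Thus, for such a strategy, adding the cut changes neither the optimal cost nor the set of optimal completions.

**Remark 1.** Caprara et al. (2016) express validity in terms of the follower's continuous knapsack. We do not need this interpretation, but the proof of Lemma 2 also shows that the value of that problem is the optimal cost $h(\lambda)$. Indeed, every $y\in[0,1]^A$ with $\sum_{i\in A} w_iy_i\le C_l$ satisfies
$$\sum_{i\in A}p_iy_i\le\lambda C_l+\sum_{i\in A}(p_i-\lambda w_i)y_i\le h(\lambda).$$
By (5), equality is attained by packing $A_m$ and, if $\lambda s_m>0$, the fraction $s_m/w_j$ of item $j$. This item is available because $s_j<s_m$.

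### 4.4. Correctness of CCLW

We now state the algorithm in the present notation. A strategy is *maximal* if the remaining budget allows no further interdiction.

**Algorithm 4.4.1** (CCLW; Caprara et al. 2016)

1. Set $k=1$ and $BEST=+\infty$.
2. If $\mathrm{MIP}^k$ is infeasible, or its optimal value is at least $BEST+p_{\max}$, stop and return the incumbent.
3. Let $x^k$ be the strategy in an optimal solution of $\mathrm{MIP}^k$. Extend it to a maximal strategy $\bar x^k\ge x^k$, and compute an optimal packing $Y^k\subseteq A(\bar x^k)$ for the follower.
4. If $p(Y^k)<BEST$, set $BEST=p(Y^k)$ and make $(\bar x^k,Y^k)$ the incumbent.
5. Form $\mathrm{MIP}^{k+1}$ by adding to $\mathrm{MIP}^1$, with the current value of $BEST$, the strong cut (3) and the constraints
$$\sum_{i\in Y^\ell}p_i(1-x_i)\le BEST-1,\qquad\text{for }1\le\ell\le k. \tag{8}$$
6. Increase $k$ by one and go to step 2.

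The treatment of constraints (8) in the next proof follows Caprara et al. (2016, §4.3). Everything else comes from Theorem 1.

**Theorem 2.** *For any $p_{\max}$ and $w_{\max}$ satisfying (2), Algorithm 4.4.1 terminates with an optimal solution of DNeg. The same holds if (3) is replaced by (7).*

*Proof.* For each of the finitely many strategies, $\mathrm{MIP}^k$ is a linear program bounded below by zero, so it has an optimal solution whenever it is feasible. The first iteration does not stop and produces an incumbent. From then on, $BEST\ge OPT$.

The strategy $x^k$ interdicts no item of $Y^k$, and $p(Y^k)\ge BEST$ after step 4. Since $BEST$ never increases, $x^k$ violates (8) in all later iterations. Hence no strategy is generated twice, and the algorithm terminates.

Suppose that $BEST>OPT$ in step 2 of an iteration $k\ge2$. Take an optimal strategy $x^*$ and an optimal completion of it. At $x^*$, the left-hand side of (8) is
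$$p(Y^\ell\cap A(x^*))\le K(x^*)\le BEST-1.$$
By Theorem 1, the completion satisfies (3) and (7) and costs less than $BEST+p_{\max}$. So $\mathrm{MIP}^k$ has a feasible point below the stopping threshold, and the algorithm continues. It can therefore stop only when $BEST=OPT$. □

## 5. The Coefficient of the Cut

The first example shows that the coefficient $w_{\max}-1$ in Theorem 1 cannot be lowered in general.

**Example 1.** Let $\omega\ge2$ be an integer. Take three items with $p_i=w_i=\omega$ and $v_i=2$, and let $C_u=3$, $C_l=2\omega-1$, and $w_{\max}=\omega$. A strategy that interdicts one item has $K(x)=G(x)=\omega$. Its function $h$ has the unique minimizer $\lambda=1$, with $h(1)=2\omega-1$. For $BEST=\omega+1$, every optimal completion of $x$ thus satisfies (7) with equality and $z_0=1$.

The second example shows that the difference between (3) and (7) can matter.

**Example 2.** Let $q\ge2$, and take $2q$ items with $p_i=v_i=w_i=1$. Let $C_u=C_l=q$ and $p_{\max}=w_{\max}=1$. Every strategy leaves at least $q$ items, so $K(x)=q$ and $h\ge q$. Thus $BEST=q$ after the first iteration. Inequality (7) then reads $f(z,u)\le q-1$, which makes $\mathrm{MIP}^2$ infeasible.

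With the original cut (3), the completion that has $z_0=1$ and all other entries zero remains feasible. Its cost $q$ is below the stopping threshold $q+1$. Furthermore, $Y^k=A(\bar x^k)$, so the constraint (8) for $Y^k$ excludes no maximal strategy other than $\bar x^k$. The algorithm therefore evaluates all $\binom{2q}{q}$ maximal strategies before it stops.

Theorem 7 of Caprara et al. (2016) asserts that CCLW finishes in two iterations whenever the follower can pack all items left by every maximal strategy. Example 2 satisfies this hypothesis, so the assertion does not hold as a statement about termination. The argument given for it takes $z_0=0$ in $\mathrm{MIP}^2$, which is not forced. This affects neither the validity of the strong cut nor the correctness of CCLW.

## 6. Conclusions

We have derived the strong cut, the stopping rule, and the preprocessing of CCLW from the single inequality (4). Its proof uses only the two one-sided slopes of a function of one variable at a minimizer. It applies to all optimal completions and gives the coefficient $w_{\max}-1$ with no extra work. We have not tested whether this smaller coefficient helps on the standard benchmark instances.
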